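\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newenvironment{claimproof}{\begin{proof}\renewcommand{\qedsymbol}{$\lrcorner$}}{\end{proof}}

\newcommand\SSTA{\textsf{Symmetric STA}}
\newcommand\RSTA{\textsf{Reachable STA}}
\newcommand\Coord{\textsc{$k$-Coordination}}
\newcommand\cM{\mathcal{M}}
\newcommand\cS{\mathcal{S}}
\newcommand\cT{\mathcal{T}}
\newcommand\sR{\mathsf{R}}
\newcommand\sW{\mathsf{W}}
\newcommand\sF{\mathsf{F}}
\newcommand\nxt{\mathrm{next}}

\title{Lower Bounds for Stable Seat Arrangement\\ under Symmetric Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
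In \textsc{Seat Arrangement}, $n$ agents occupy the vertices of a seat graph, and an arrangement is stable if no two agents both gain by swapping seats. Bodlaender et al.\ showed that, under symmetric preferences, a stable arrangement can be found in time $n^{O(\gamma)}$, where $\gamma$ is the vertex cover number of the seat graph. We prove two limits on improving this result, both for symmetric integer preferences written in binary.

First, the agents cannot match the algorithm by improving swaps. There are instances in which every sequence of such swaps needs $2^{\Omega(n)}$ steps to reach stability, and finding a stable arrangement reachable by such swaps is PSPACE-hard. This holds for $\gamma=2$, and also when the seat graph consists of one triangle and disjoint edges. Both thresholds are exact: if $\gamma\le1$, or if all components have at most two vertices, every sequence stops after $O(n^3)$ swaps.

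Second, assuming an exponential time hypothesis for the class PLS, the exponent $O(\gamma)$ cannot be lowered to $o(\gamma)$, even when the seat graph is a clique with isolated vertices. Under this hypothesis, finding a stable arrangement is therefore not fixed-parameter tractable in the number of non-isolated seats, a case left open by Ceylan, Chen, and Roy.
\end{abstract}

\section{Introduction}

Suppose that $n$ agents are to be placed on the $n$ vertices of a \emph{seat graph}, and that each agent evaluates a seat by adding up its preferences for the neighbors it has there. This is the \textsc{Seat Arrangement} model of Bodlaender, Hanaka, Jaffke, Ono, Otachi, and van der Zanden~\cite{BHJOOZ}. For example, a dormitory with double rooms is a seat graph of disjoint edges, and a triple room is a triangle. An arrangement is \emph{stable} if it admits no \emph{improving swap}, that is, no exchange of seats from which both agents strictly gain.

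This paper is about symmetric preferences. For these, every improving swap raises the social welfare, so there are two ways to obtain a stable arrangement. A planner can maximize the welfare, or the agents can start anywhere and swap until they stop. Finding a stable arrangement is PLS-complete in general~\cite{MS}, but Bodlaender et al.\ carry out the first approach in time $n^{O(\gamma)}$, where $\gamma$ is the vertex cover number of the seat graph. They also prove that this exponent is optimal for welfare maximization under the Exponential Time Hypothesis (ETH).

Stability is a much weaker requirement than maximum welfare, and that lower bound does not apply to it. This leaves two questions. When the seat graph is simple enough for the planner, can the agents also reach stability quickly by improving swaps? And can the planner lower the exponent if only stability is required?

\subsection{Our contribution}

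We first answer the question about swaps. We determine the exact threshold for both structural parameters of~\cite{BHJOOZ}, namely $\gamma$ and the maximum order $\mathsf{mcc}$ of a connected component. If $\mathsf{mcc}\le2$ or $\gamma\le1$, every sequence of improving swaps has length $O(n^3)$ (Proposition~\ref{prop:easy}). Now consider the following two classes of seat graphs.
\begin{itemize}
\item $\cT$: disjoint unions of one triangle and any number of edges. Here $\mathsf{mcc}=3$.
\item $\cS$: disjoint unions of one three-vertex path, one star, and isolated vertices. Here $\gamma=2$.
\end{itemize}
On each class we construct instances and initial arrangements from which \emph{every} sequence of improving swaps needs $2^{\Omega(n)}$ steps to reach stability. We also show that finding a stable arrangement reachable by improving swaps is PSPACE-hard (Theorem~\ref{thm:dynamics}). On $\cT$, all preferences can be taken positive. Thus a single triple room among double rooms lets the swaps simulate any polynomial-space computation, although a planner still finds a stable arrangement in polynomial time. Table~\ref{tab:results} summarizes these results.

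\begin{table}[t]
\centering
\caption{Stable arrangements under symmetric preferences. The first column of results follows from~\cite{BHJOOZ}. The number of swaps refers to worst-case instances.}
\label{tab:results}
\smallskip
\begin{tabular}{|l|c|c|c|}
\hline
Seat graph & Finding one & Number of swaps & Finding a reachable one\\ \hline
$\mathsf{mcc}\le 2$ & P & $O(n^3)$ & P\\ \hline
$\cT$ ($\mathsf{mcc}=3$) & P & $2^{\Omega(n)}$ for every sequence & PSPACE-hard\\ \hline
$\gamma\le 1$ & P & $O(n^3)$ & P\\ \hline
$\cS$ ($\gamma=2$) & P & $2^{\Omega(n)}$ for every sequence & PSPACE-hard\\ \hline
\end{tabular}
\end{table}

Next, we turn to arbitrary algorithms. We consider seat graphs that consist of a clique and isolated vertices. Finding a stable arrangement on them turns out to be equivalent to finding a pure equilibrium of a network coordination game, where the order of the clique and the number of players agree up to a constant factor (Theorem~\ref{thm:equiv}). We deduce that no algorithm runs in time $\eta(\gamma)|I|^{o(\gamma)}$, for any function $\eta$, where $|I|$ is the input length (Theorem~\ref{thm:param}). This assumes that local search specified by a circuit with $N$ nodes requires time exponential in $N$. Alternatively, it suffices to assume the same of finding a locally maximum cut in a weighted $N$-vertex graph. Section~\ref{sec:tools} explains why a hypothesis about local search takes the place of ETH.

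\subsection{Related work}

Stability under swaps goes back to Alcalde~\cite{Alcalde}. The closest lower bound to ours is the PLS-completeness theorem of Massand and Simon~\cite{MS}. A PLS-hardness proof cannot give our results on $\cT$ or $\cS$ unless all of PLS is solvable in polynomial time. Bil\`o, Monaco, and Moscardelli~\cite{BMM} study swaps under symmetric preferences when the seat graph is a union of cliques, a setting that includes $\cT$. The convergence of swaps is also studied for matchings~\cite{BW} and for paths and cycles~\cite{BCW}. Bullinger and Suksompong~\cite{BS} give exponentially long sequences in a related model, in which preferences are asymmetric and agents jump to empty seats.

Ceylan, Chen, and Roy~\cite{CCR} take the number of non-isolated seats as the parameter. Under symmetric preferences, they obtain fixed-parameter algorithms for stability on paths, cycles, and unions of stars. They leave cliques and unrestricted seat graphs open~\cite[Table~1]{CCR}. Theorem~\ref{thm:param} rules out such algorithms in both cases, under either of our hypotheses.

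For valued constraint problems, it is known that all improving sequences can be exponentially long even where a global optimum is easy to compute; see Kaznatcheev and Volgering~\cite{KV} and the references there. In contrast to our result on $\cS$, a small vertex cover of the constraint graph makes greedy local search efficient in that setting~\cite{Kaz}. Ganian et al.~\cite{GHKM} prove parameterized lower bounds for algorithms that must output an improving sequence. Theorem~\ref{thm:param} places no such requirement on the algorithm.

Our proofs use three known ideas. We add a counter to a computation to make it monotone~\cite{PSY}, we let two copies of a circuit take turns~\cite{Krentel,SY}, and we group variables into $k$ blocks~\cite{CHKX}. The new parts are the simulation of a machine on three seats (Lemma~\ref{lem:desk}) and the reductions in Lemmas~\ref{lem:threshold} and~\ref{lem:clique}.

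\section{Preliminaries}

We write $[E]$ for the number that is $1$ if the statement $E$ holds and $0$ otherwise. A \emph{local maximum} of a function of several variables is an assignment whose value cannot be increased by changing one variable. For the class PLS, see~\cite{JPY}.

\subsection{Models}

An instance $I$ consists of a set $\mathbf P$ of $n$ agents, an $n$-vertex seat graph $G$, and an integer $f(p,q)=f(q,p)$ for every two distinct agents. The integers are written in binary. For $X\subseteq\mathbf P\setminus\{p\}$, let $f(p,X)=\sum_{q\in X}f(p,q)$.

\begin{definition}[Arrangement and utility]
An \emph{arrangement} is a bijection $\pi\colon\mathbf P\to V(G)$. The \emph{utility} of $p$ is $f(p,X)$, where $X$ is the set of agents on the neighbors of $\pi(p)$. The \emph{social welfare} is the sum of all utilities, and $\Phi(\pi)$ denotes half of it.
\end{definition}

\begin{definition}[Stability]
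A swap of the seats of two agents is \emph{improving} if it strictly increases both of their utilities. An arrangement is \emph{stable} if it has no improving swap. An \emph{improving sequence} is a sequence of successive improving swaps.
\end{definition}

By symmetry, a swap changes the integer $\Phi$ by the sum of the gains of the two agents. Hence every improving sequence is finite. Its length is polynomial if the preferences are polynomially bounded, so large numbers are necessary for all of our lower bounds.

The problem \SSTA{} is the following.
\begin{description}
\item[Input:] An instance $I$.
\item[Task:] Find a stable arrangement.
\end{description}
The problem \RSTA{} asks for an outcome that the agents can reach themselves.
\begin{description}
\item[Input:] An instance $I$ and an arrangement $\pi_0$.
\item[Task:] Find a stable arrangement $\pi$ at which some improving sequence from $\pi_0$ ends.
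\end{description}
The sequence need not be output. In the \emph{decision version}, we are also given an agent $p$ and ask whether some such $\pi$ has $\pi(p)\ne\pi_0(p)$. This version belongs to $\mathrm{NPSPACE}=\mathrm{PSPACE}$. Unlike in the problem \textsf{Local $k$-STA} of~\cite{BHJOOZ}, the number of swaps is unrestricted and each swap must be improving.

\subsection{Tools}\label{sec:tools}

\begin{proposition}[\cite{BHJOOZ}]\label{prop:known}
An arrangement of maximum social welfare can be found with $n^{O(\gamma)}$ arithmetic operations, and in polynomial time if $\mathsf{mcc}\le2$.
\end{proposition}

It follows that \SSTA{} is solvable in polynomial time on $\cS$. The same holds on $\cT$, by trying all triples of agents for the triangle.

Section~\ref{sec:param} uses the generic problem of PLS, which we call \textsc{Local Opt}.
\begin{description}
\item[Input:] A Boolean circuit of fan-in at most two with $N$ nodes, $m$ of which are inputs. On input $x$, a list of $m$ nodes gives $S(x)\in\{0,1\}^m$, and a list of at most $N$ nodes gives the binary digits of an integer $V(x)\ge0$.
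\item[Task:] Find $x\in\{0,1\}^m$ with $V(S(x))\le V(x)$.
\end{description}

\begin{hypothesis}[ETH for PLS]\label{hyp:pls}
For some $\delta>0$, \textsc{Local Opt} cannot be solved in time $O(2^{\delta N})$.
\end{hypothesis}

\begin{hypothesis}\label{hyp:cut}
For some $\delta>0$, the following task cannot be solved in time $2^{\delta N}$ times a polynomial in the input length: given an $N$-vertex graph with integer edge weights, find a cut whose weight cannot be increased by moving one vertex.
\end{hypothesis}

Either hypothesis suffices for our purposes. The first is modeled on the exponential time hypothesis for PPAD~\cite{BPR}, and in the black-box setting an exponential lower bound for local search is a theorem~\cite{Aldous}.

There is a standard obstacle~\cite{JPY} to proving W[1]-hardness instead. A stable arrangement always exists and is easy to verify. So a parameterized reduction from \textsc{Clique} to \SSTA{} would certify the \emph{absence} of a clique in nondeterministic fixed-parameter time. This would give nondeterministic subexponential-time refutations of all unsatisfiable 3-CNF formulas.

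\section{Computational Complexity of Swap Dynamics}\label{sec:dynamics}

In this section, we locate the boundary between short and long improving sequences. No hypothesis is needed here.

\subsection{Tractable case}

\begin{proposition}\label{prop:easy}
If $\mathsf{mcc}\le2$ or $\gamma\le1$, every improving sequence has length $O(n^3)$. In particular, \RSTA{} is then solvable in polynomial time.
\end{proposition}

\begin{proof}
For $\mathsf{mcc}\le2$ we use a standard rank argument; compare~\cite[Remark~4.2]{GHKM}. Every utility is $0$ or a single preference value. Replace the values by integers of absolute value at most $\binom n2$, preserving their order and their signs. The improving swaps stay the same, and now $|\Phi|\le n^3$.

If $\gamma=1$, the seat graph is a star with isolated vertices, and $\Phi$ is the utility of the agent $p$ at the center. Suppose that $p$ makes an improving swap with $q$, and let $\Phi'$ be the new value. If $q$ was on a leaf, then $\Phi<f(p,q)<\Phi'$. If $q$ was isolated, then $\Phi<0<\Phi'$. Since $\Phi$ only increases, the center changes at most $\binom n2+1$ times. While $p$ stays at the center, each improving swap replaces a leaf agent $q$ with $f(p,q)<0$ by an agent $q'$ with $f(p,q')>0$. This happens at most $n$ times in a row.
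\end{proof}

\subsection{Intractable case}

\begin{theorem}\label{thm:dynamics}
The following statements hold on $\cS$ with symmetric preferences, and on $\cT$ with positive symmetric preferences.
\begin{enumerate}
\item For infinitely many $n$, there are an instance with $n$ agents and $O(n)$-bit preferences and an arrangement $\pi_0$ such that every improving sequence from $\pi_0$ to a stable arrangement has length $2^{\Omega(n)}$.
\item \RSTA{} is PSPACE-hard, and its decision version is PSPACE-complete.
\end{enumerate}
\end{theorem}

For $\gamma=2$, the function $\Phi$ takes at most $n^24^n$ values, so the first bound is then optimal up to the constant in the exponent.

The idea of the proof is as follows. The three seats of the path or the triangle form a \emph{desk}, and the agents who use it wait in two areas, the \emph{shelf} and the \emph{store}. Each memory cell has two agents, and its bit is recorded by which of them is in the store. The desk holds an agent for the current state, an agent for the current cell, and a \emph{controller} whose preferences determine the next swaps. Once these swaps are done, the controller wants to leave, and exactly one other controller wants its seat. Since the welfare rises with every swap, the simulated machine needs an increasing quantity of its own. We begin by providing one.

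\begin{definition}[Flip machine]
A \emph{flip machine} has a finite set $C$ of cells and a finite set $Q$ of states, some of which are halting. Each state $q$ has a cell $c(q)$ and a nonempty set $\Sigma(q)\subseteq\{0,1\}$ of expected bits. A \emph{transition} is a pair $e=(q,\sigma)$ with $q$ non-halting and $\sigma\in\Sigma(q)$. It has a successor $\nxt(e)\in Q$.

A configuration is a pair $(q,\beta)\in Q\times\{0,1\}^C$. If $q$ is not halting, the machine reads $\sigma=\beta(c(q))$, flips this bit, and enters $\nxt(q,\sigma)$. The machine comes with an initial configuration, and we require $\beta(c(q))\in\Sigma(q)$ for every configuration of its run.
\end{definition}

\begin{definition}[Graded machine]
A flip machine is \emph{graded} if it comes with nonnegative integers $w(c)$ for $c\in C$ and $h(q)$ for $q\in Q$ such that:
\begin{enumerate}
\item[(G1)] $w(c(q))=0$ whenever $|\Sigma(q)|=2$;
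\item[(G2)] if $q'=\nxt(q,\sigma)$, then $c(q')\neq c(q)$ and $h(q')-h(q)+(1-2\sigma)w(c(q))\ge1$;
\item[(G3)] the initial state is the successor of some transition.
\end{enumerate}
\end{definition}

By (G2), the quantity $h(q)+\sum_c w(c)\beta(c)$ grows in every step, so a graded machine halts.

\begin{lemma}\label{lem:clock}
Let $\cM$ be a flip machine in which every state expects both bits, and let $m\ge1$. In time polynomial in $m$ and the size of $\cM$, one can construct a graded machine $\cM'$ with $O(m|Q|)$ states, $|C|+O(m)$ cells, and $O(m)$-bit values $w,h$, with the following property. If $\cM$ halts in fewer than $2^m$ steps, then $\cM'$ halts in the same state. Otherwise, $\cM'$ makes at least $2^m$ steps.
\end{lemma}

\begin{proof}
Add cells $a_0,\dots,a_m$ and $b_0,\dots,b_{m-1}$, all initially $0$. For each $q\in Q$, add the following states, and redirect every transition of $\cM$ with successor $q$ to $A_{q,0}$.
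\begin{itemize}
\item For $0\le j\le m$, the state $A_{q,j}$ has cell $a_j$ and expects both bits. It is halting if $j=m$. Otherwise $\nxt(A_{q,j},\sigma)=B_{q,j,\sigma}$.
\item For $0\le j<m$ and $\sigma\in\{0,1\}$, the state $B_{q,j,\sigma}$ has cell $b_j$ and expects only $\sigma$. Its successor is $q$ if $\sigma=0$, and $A_{q,j+1}$ if $\sigma=1$.
\end{itemize}
After each step of $\cM$, these states increment an $m$-bit counter of which two equal copies are kept. So the bit read from $b_j$ is always the expected one. The counter first overflows at the $2^m$-th increment, which gives the stated behavior.

Let $\mu=2m+1$ and $w(b_j)=\mu2^j$, and let $w$ be $0$ on all other cells. For $q\in Q$, put
\[
h(q)=0,\qquad h(A_{q,j})=\mu(2^j-1)+2j+1,\qquad h(B_{q,j,\sigma})=h(A_{q,j})+1 .
\]
The expression in (G2) equals $\mu-2j-2\ge1$ for the transition out of $B_{q,j,0}$, and it equals $1$ for all other transitions. Consecutive states have different cells, and (G1) and (G3) hold by construction.
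\end{proof}

Next, we turn a graded machine into a game, which we later realize on both $\cS$ and $\cT$. Its players are called \emph{workers} and come in three kinds: \emph{items}, \emph{tokens}, and \emph{controllers}. Each worker $p$ has a value $y(p)$. There is also a value $x(r,p)$ for each controller $r$ and each token or item $p$.

In a \emph{position}, one controller $r$ and two non-controllers $p_1,p_2$ are at the desk. We call $\{p_1,p_2\}$ the \emph{pair}. Every other worker is on the shelf or in the store. The \emph{payoff} of a worker $p$ is $y(p)$ on the shelf and $0$ in the store. At the desk, $p_i$ gets $x(r,p_i)$ and $r$ gets $x(r,p_1)+x(r,p_2)$.

A \emph{move} exchanges $r$ with another controller, or exchanges a member of the pair with a token or item outside the desk, provided that the payoffs of both exchanged workers strictly increase. A move is \emph{pure} if the two workers are of the same kind.

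Let $\Lambda=1+\max h+\max w$ and $L=100\Lambda$. We create an item $d_{c,\sigma}$ for each cell $c$ and bit $\sigma$, a token $s_q$ for each state $q$, and two tokens $t_e,t'_e$ for each transition $e=(q,\sigma)$. Their values are
\begin{align*}
y(d_{c,\sigma})&=-L+18\sigma w(c), & y(s_q)&=L-18h(q)-18\sigma w(c(q))\quad(\sigma\in\Sigma(q)),\\
y(t_e)&=y(s_q)-6, & y(t'_e)&=y(s_q)-12 .
\end{align*}
By (G1), $y(s_q)$ is well defined. Note that
\begin{equation}\label{eq:sum}
y(s_q)+y(d_{c(q),\sigma})=-18h(q)\qquad\text{for all }\sigma\in\Sigma(q).
\end{equation}
For each transition $e=(q,\sigma)$, we create three controllers: a \emph{reader} $\sR_e$, a \emph{writer} $\sW_e$, and a \emph{fetcher} $\sF_e$. Put $c=c(q)$, $q'=\nxt(e)$, and $c'=c(q')$. The following table lists each worker $p$ under the value of $x(r,p)$.
\[
\begin{array}{c|c||c|c|c|c}
r & y(r) & y(p)-1 & y(p)+1 & -1 & +1\\ \hline
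\sR_e & y(t_e)+3 & s_q & t_e & & d_{c,\sigma}\\
\sW_e & y(t'_e)+3 & t_e & t'_e & d_{c,\sigma} & d_{c,1-\sigma}\\
\sF_e & -18h(q')+3 & t'_e,\ d_{c,1-\sigma} & s_{q'},\ d_{c',\sigma'}\ (\sigma'\in\Sigma(q')) & &
\end{array}
\]
We say that $r$ \emph{names} the workers in its row. If $r$ does not name $p$, then $x(r,p)=-5L$. Every token has $y\ge82\Lambda$, every item has $y\le-82\Lambda$, and every worker has $|y|\le L$. Also, $|x(r,p)|\le2L$ whenever $r$ names $p$.

A position \emph{encodes} the configuration $(q,\beta)$ if
\begin{itemize}
\item the pair is $\{s_q,d_{c(q),\beta(c(q))}\}$,
\item the controller at the desk is a \emph{fetcher into $q$}, that is, some $\sF_e$ with $\nxt(e)=q$, and
\item the store consists of the items $d_{c,1-\beta(c)}$ for $c\in C$.
\end{itemize}
By (G3), some position encodes the initial configuration. We fix one as the initial position.

\begin{lemma}\label{lem:desk}
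Suppose that the graded machine halts after $\tau$ steps. From the initial position, every maximal sequence of moves has length $8\tau$ and ends in a position that encodes the final configuration. The same holds for every maximal sequence of pure moves. Throughout, the store contains only items, and a token $s_q$ moves only if the run visits $q$.
\end{lemma}

\begin{proof}
For a pair $\{p_1,p_2\}$, call $x(r,p_1)+x(r,p_2)-y(r)$ the \emph{surplus} of a controller $r$. A controller on the shelf can replace the one at the desk if and only if the former has positive surplus and the latter has negative surplus. A controller that does not name both members of the pair has surplus at most $-5L+2L+L<0$.

Consider a position that encodes a configuration $(q,\beta)$ of the run. Neither member of the pair gains on the shelf. Nobody gains by leaving the store, because a fetcher has a negative value for every item. So the only possible moves are changes of controller. By~\eqref{eq:sum}, all fetchers into $q$ have surplus $-1$. If $q$ is halting, no other controller names $s_q$, and there is no move.

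Now let $q$ be non-halting. Put $c=c(q)$, $\sigma=\beta(c)$, $e=(q,\sigma)$, $q'=\nxt(e)$, and $c'=c(q')\neq c$. We abbreviate
\[
s=s_q,\quad t=t_e,\quad t'=t'_e,\quad s'=s_{q'},\quad d=d_{c,\sigma},\quad \bar d=d_{c,1-\sigma},\quad d'=d_{c',\beta(c')} .
\]
The pair is $\{s,d\}$, the item $\bar d$ is in the store, and $t,t',s',d'$ are on the shelf. Since $\beta(c')\in\Sigma(q')$, the fetcher $\sF_e$ names $d'$.

\begin{claim}\label{cl:surplus}
For each pair below, only the listed controllers name both members, and their surpluses are as stated.
\begin{center}
\upshape
\begin{tabular}{c|l|l}
& Pair & Controllers and surpluses\\ \hline
(a) & $\{s,d\}$ & fetchers into $q$: $-1$;\quad $\sR_e$: $3$\\
(b) & $\{t,d\}$ & $\sR_e$: $-1$;\quad $\sW_e$: $1$\\
(c) & $\{t',d\}$, $\{t,\bar d\}$ & $\sW_e$\\
(d) & $\{t',\bar d\}$ & $\sW_e$: $-1$;\quad $\sF_e$: at least $1$\\
(e) & $\{t',s'\}$, $\{t',d'\}$ & $\sF_e$\\
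(f) & $\{s',\bar d\}$ & some fetchers into $q'$, all with the same surplus as $\sF_e$\\
(g) & $\{\bar d,d'\}$ & some fetchers, all with negative surplus
\end{tabular}
\end{center}
\end{claim}

\begin{claimproof}
The token $s$ is named only by the fetchers into $q$ and by the readers of the transitions out of $q$. Of these readers, only $\sR_e$ names $d$. The token $t$ is named only by $\sR_e$ and $\sW_e$, and $t'$ only by $\sW_e$ and $\sF_e$. Together with $c'\ne c$, this gives the lists in (a)--(e). The surpluses follow by substitution. In particular, the surplus of $\sF_e$ in (d) is
\[
y(t')+y(\bar d)-2+18h(q')-3=18\bigl(h(q')-h(q)+(1-2\sigma)w(c)\bigr)-17\ge1
\]
by (G2). In (f), a reader that names $s'$ names no item of cell $c$. A fetcher into $q'$ that names $\bar d$ has the values $y(\bar d)-1$ and $y(s')+1$ for the pair and has $y$-value $-18h(q')+3$, exactly as $\sF_e$ does. In (g), only fetchers name items of two different cells, and their surplus is at most $-164\Lambda+2+18\Lambda<0$.
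\end{claimproof}

We now follow all possible moves. By (a), the first move brings $\sR_e$ to the desk.

\begin{description}
\item[Phase 1 ($\sR_e$ at the desk).] By (a), $\sR_e$ stays while the pair is $\{s,d\}$. The only token or item that gains by coming to the desk is $t$. Of the pair, only $s$ gains on the shelf. So $s$ and $t$ are exchanged. After that, no token or item gains by coming to the desk, and by (b) the only move replaces $\sR_e$ by $\sW_e$.

\item[Phase 2 ($\sW_e$ at the desk).] The tokens and items that gain by coming to the desk are $t'$, from the shelf, and $\bar d$, from the store. The token $t$ gains on the shelf but not in the store. The item $d$ gains in the store but not on the shelf. Once at the desk, $t'$ and $\bar d$ gain nowhere else, and a worker that has left does not gain by returning. By (b) and (c), the controller cannot change in the meantime. So the next two moves exchange $t$ with $t'$ and $d$ with $\bar d$, in either order. Then, by (d), the only move replaces $\sW_e$ by $\sF_e$.

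\item[Phase 3 ($\sF_e$ at the desk).] Nobody gains by leaving the store. The tokens and items on the shelf that gain by coming to the desk are $s'$ and $d'$, because the other item of cell $c'$ is in the store. Both $t'$ and $\bar d$ gain on the shelf. Once at the desk, $s'$ and $d'$ do not gain on the shelf, and $t'$ and $\bar d$ do not gain by returning. By (d)--(g), the controller cannot change in the meantime. So one of $t',\bar d$ is exchanged with one of $s',d'$, and then the remaining two are exchanged. All four choices of the first exchange are moves. If the first is pure, so is the second.
\end{description}

After these eight moves, the desk holds $\sF_e$, $s'$, and $d'$, and $d$ has replaced $\bar d$ in the store. This position encodes the next configuration. Moves that are not pure occur only in Phase~3, where pure moves are available too. The lemma follows by induction on the run.
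\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dynamics}]
We first realize the game on both classes. We consider only positions in which the store contains only items.

For $\cS$, the agents are the workers and two further agents $b$ and $z$. Let $n$ be their total number. For a controller $r$ and a token or item $p$, set $f(r,p)=x(r,p)$. Set $f(b,p)=y(p)$ for every worker $p$, and $f(b,z)=(n+3)L$. All other preferences are $-5L$.

An arrangement represents a position as follows. The controller at the desk sits in the middle of the path, and the pair sits at its ends. The agent $b$ is at the center of the star, and $z$ and the workers on the shelf are on its leaves. The workers in the store are isolated. The initial position determines the numbers of leaves and of isolated vertices. The utility of each worker equals its payoff.

\begin{claim}\label{cl:S}
In such an arrangement on $\cS$, the improving swaps are exactly the moves.
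\end{claim}

\begin{claimproof}
The agent $z$ has its largest possible utility, so it takes part in no improving swap. The utility of $b$ is at least $3L$, and after a swap with a worker it would be at most $2L$. It remains to exclude the swaps of two workers that do not have the form of a move.

A swap within the shelf, the store, or the pair changes no utility. An item that goes from the store to the shelf loses, since its $y$-value is negative. A controller that goes from the shelf to an end of the path gets $-5L$ and loses. A token or item that takes the middle of the path gets $-10L$ if it comes from outside the path, and it loses $5L$ if it comes from an end.
\end{claimproof}

For $\cT$, the agents are the workers, one \emph{shelf host} for each worker initially on the shelf, and one \emph{store host} for each worker initially in the store. With $D=100L$, the preferences are
\[
f(p,p')=\begin{cases}
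D+x(p,p') & \text{if $p$ is a controller and $p'$ is a token or an item},\\
D & \text{if $p$ is a token and $p'$ is an item},\\
2D+y(p) & \text{if $p$ is a worker and $p'$ is a shelf host},\\
2D & \text{if $p$ is a worker and $p'$ is a store host},\\
1 & \text{if $p,p'$ are two hosts or two workers of the same kind}.
\end{cases}
\]
All of them are positive. We represent a position that has one worker of each kind at the desk. These three workers sit on the triangle, and every other worker shares an edge with a host of the appropriate type. The utility of each worker is then its payoff plus $2D$, which is at least $2D-10L$.

\begin{claim}\label{cl:T}
In such an arrangement on $\cT$, the improving swaps are exactly the pure moves.
\end{claim}

\begin{claimproof}
We exclude the swaps that do not have the form of a pure move. A swap within a component changes no utility, so let the two agents be in different components.
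\begin{itemize}
\item \emph{Two hosts.} A store host has utility $2D$ with every worker. Two shelf hosts exchange their utilities, so they cannot both gain.
\item \emph{A host and a worker on an edge.} The host would get utility $1$.
\item \emph{A host and a worker on the triangle.} The worker would have one neighbor, who is a worker, and would get at most $D+2L<2D-10L$.
\item \emph{Two workers on edges.} Either their utilities do not change, or an item goes from the store to the shelf and loses.
\item \emph{Workers of different kinds, one of them on the triangle.} The newcomer would sit with a worker of its own kind and would get at most $1+D+2L<2D-10L$.\qedhere
\end{itemize}
\end{claimproof}

Let $\pi_0$ represent the initial position. Pure moves keep one worker of each kind at the desk. So, by Lemma~\ref{lem:desk} and Claims~\ref{cl:S} and~\ref{cl:T}, the following holds in both constructions. Every improving sequence from $\pi_0$ to a stable arrangement has length exactly $8\tau$, and its last arrangement represents a position that encodes the final configuration. The constructions take polynomial time, and the number of agents is linear in the number of states and cells.

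For the first statement, apply Lemma~\ref{lem:clock} to the machine with one cell and one non-halting state. This gives $n=\Theta(m)$ agents, preferences of $O(m)$ bits, and $\tau\ge2^m$.

For the second statement, take a language in PSPACE and an input word. Membership is decided by a deterministic Turing machine on a binary tape of polynomial length. We regard it as a flip machine whose states also record the head position. A step that leaves the bit unchanged is replaced by two flips of that cell, using an auxiliary state. We may assume that there is a single accepting state $q_+$, which is halting and is not the initial state. This machine halts in fewer than $2^m$ steps for some polynomially bounded $m$.

Apply Lemma~\ref{lem:clock} and either construction. The token $s_{q_+}$ starts on the shelf. If the word is accepted, this token is at the desk in every reachable stable arrangement. If the word is rejected, it never moves. Thus any solution of \RSTA{} decides membership, and so does the decision version with $p=s_{q_+}$.
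\end{proof}

\section{Parameterized Complexity}\label{sec:param}

We now allow the algorithm to output any stable arrangement. Let $\mathcal K_k$ be the class of seat graphs that consist of a clique of order $k$ and isolated vertices. These graphs have $\gamma=k-1$. If $X$ is the set of agents on the clique, the improving swaps are those between $p\in X$ and $q\notin X$ such that
\begin{equation}\label{eq:block}
f(p,X\setminus\{p\})<0<f(q,X\setminus\{p\}).
\end{equation}
We compare \SSTA{} on these graphs with the following problem \Coord{}, where $k\ge2$. Its solutions are the pure equilibria of a $k$-player network coordination game.
\begin{description}
\item[Input:] Disjoint nonempty sets $A_1,\dots,A_k$, and an integer $W(a,b)=W(b,a)$ for all $a,b$ in different sets.
\item[Task:] Find a local maximum of $\sum_{i<j}W(x_i,x_j)$ over $x\in A_1\times\dots\times A_k$.
\end{description}
A \emph{reduction} maps instances to instances and maps every solution back to a solution. Unless stated otherwise, both maps take time bounded by a polynomial that does not depend on $k$.

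\begin{theorem}\label{thm:equiv}
For every $k\ge2$, \Coord{} reduces to \SSTA{} on $\mathcal K_{4k+3}$, and \SSTA{} on $\mathcal K_k$ reduces to \Coord{}.
\end{theorem}

The first reduction faces two difficulties. Condition~\eqref{eq:block} compares each of the two agents with $0$ and not with the other, so an arrangement can be stable although a single swap would raise the welfare. Also, the seats of a clique are interchangeable, so a stable arrangement need not contain one agent from each set. We treat the two difficulties separately, through an intermediate problem.

\begin{definition}[Threshold system]
A \emph{threshold system} has disjoint nonempty sets $T_1,\dots,T_t$ of \emph{candidates}, called \emph{slots}. It has an integer $g(a)$ for each candidate and an integer $g(a,b)=g(b,a)$ for all candidates in different slots. Under a \emph{selection} $x\in T_1\times\dots\times T_t$, the \emph{score} of $a\in T_i$ is $g(a)+\sum_{j\ne i}g(a,x_j)$. The selection is \emph{settled} if there is no $i$ such that $x_i$ has negative score and some candidate of $T_i$ has positive score.
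\end{definition}

\begin{lemma}\label{lem:threshold}
\Coord{} reduces to finding a settled selection in a threshold system with $2k+1$ slots.
\end{lemma}

\begin{proof}
The first $k$ slots are $A_1,\dots,A_k$. The next slot consists of the \emph{pointers} $\rho=(i,a,a')$ with $1\le i\le k$ and $a,a'\in A_i$. Finally, for $1\le j\le k$, there is a slot $B_j$ of \emph{balancers} $\theta=(j,\rho,b)$, where $\rho$ is a pointer and $b\in A_j$. The pointer will propose an improvement. The balancers will then shift all scores in the slot concerned, at no cost to themselves, so that the improvement crosses $0$.

Let $R=2k\max|W|+1$, $K_1=2k+1$, and $K_2=(2R+1)K_1$. We set $g=K_2g_2+K_1g_1+g_0$, where all values not listed below are $0$.
\begin{itemize}
\item For $a\in A_i$, let $g_2(a)=-1$, and let $g_2(a,b)=2W(a,b)$ for $b\in A_j$ with $j\ne i$. For a balancer $\theta=(j,(i,a,a'),b)$ with $j\ne i$, let $g_2(\theta)=2W(a,b)$, and let $g_2(\theta,a'')=-2W(a,b)$ for all $a''\in A_i$.
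\item For a pointer $\rho=(i,a,a')$, let $g_1(\rho)=-1$. Let $g_1(\rho,b)=2W(a',b)-2W(a,b)$ for $b\in A_j$ with $j\ne i$, and let $g_1(\rho,a'')=-2R$ for $a''\in A_i\setminus\{a\}$.
\item For a balancer $\theta=(j,\rho,b)$, let $g_0(\theta)=1$. Let $g_0(\theta,\rho')=-2$ for every pointer $\rho'\ne\rho$, and let $g_0(\theta,b')=-2$ for $b'\in A_j\setminus\{b\}$.
\end{itemize}

Take a settled selection, and suppose that $(x_1,\dots,x_k)$ is not a local maximum. For a pointer $\rho=(i,a,a')$, put
\[
\Delta(\rho)=\sum_{j\in\{1,\dots,k\}\setminus\{i\}}\bigl(W(a',x_j)-W(a,x_j)\bigr),
\]
so that $|\Delta(\rho)|<R$. The score of $\rho$ differs from $K_1\bigl(2\Delta(\rho)-1-2R[x_i\ne a]\bigr)$ by at most $2k<K_1$. It is therefore positive if $a=x_i$ and $\Delta(\rho)\ge1$, and negative otherwise. By our assumption, some pointer has positive score. Hence the selected pointer has the form $\rho^*=(i,x_i,a')$ with $\Delta(\rho^*)\ge1$.

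In the score of any balancer $(j,\rho,b)$, the terms from $g_2$ cancel. Its score is thus $1-2[\rho\ne\rho^*]-2[b\ne x_j]$. Hence $(j,\rho^*,x_j)$ is selected in $B_j$ for every $j$.

Consequently, the score of $a''\in A_i$ differs from $K_2\bigl(2\Delta(i,x_i,a'')-1\bigr)$ by at most $2RK_1+2<K_2$. So $x_i$ has negative score and $a'$ has positive score, a contradiction.
\end{proof}

\begin{lemma}\label{lem:clique}
Finding a settled selection in a threshold system with $t$ slots reduces to \SSTA{} on $\mathcal K_{2t+1}$.
\end{lemma}

\begin{proof}
The agents are the candidates, a \emph{host} $z$, and \emph{sentinels} $o_1,\dots,o_t$. Let $\Gamma=2t\max|g|+1$ and $M=2t\Gamma+1$. For candidates $a,b$ in different slots, and for $i\neq j$, set
\begin{align*}
f(a,b)&=g(a,b), & f(z,a)&=g(a)+t\Gamma+M, & f(z,o_j)&=2M,\\
f(o_i,o_j)&=0, & f(o_j,a)&=-\Gamma-M[a\in T_j].
\end{align*}
Two candidates of the same slot have preference $-H$, where $H$ exceeds $2t$ times the absolute value of every other preference. Note that all preferences of $z$ are positive.

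Let $Y$ be a set of $2t$ agents that contains $z$, and let $Y'$ be the set of candidates in $Y$. Then
\begin{align}
f(a,Y)&=g(a)+\sum_{b\in Y'}g(a,b)+\Gamma\,|\{j:o_j\notin Y\}|+M[o_i\notin Y] &&\text{if $a\in T_i$ and $Y\cap T_i=\emptyset$},\label{eq:cand}\\
f(o_j,Y)&=(2-|Y\cap T_j|)M-\Gamma|Y'| &&\text{if $o_j\notin Y$}.\label{eq:sent}
\end{align}
The value in~\eqref{eq:cand} is positive whenever some sentinel is missing from $Y$. The value in~\eqref{eq:sent} is positive if $|Y\cap T_j|\le1$, and negative otherwise.

Take a stable arrangement, let $X$ be the set of agents on the clique, and let $c_i=|X\cap T_i|$.

\begin{claim}\label{cl:slots}
$c_j\le1$ for every $j$.
\end{claim}

\begin{claimproof}
Suppose that $c_j\ge2$. Every candidate that shares the clique with another candidate of its slot has negative utility. Then $z\in X$, since otherwise $z$ and a member of $X\cap T_j$ satisfy~\eqref{eq:block}.

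Assume that $c_i=0$ for some $i$. If $o_j\in X$, let $p=o_j$, which has negative utility by~\eqref{eq:sent}. Otherwise, let $p\in X\cap T_j$. In both cases $X\setminus\{p\}$ misses $o_j$. By~\eqref{eq:cand}, $p$ and any candidate of $T_i$ satisfy~\eqref{eq:block}. Hence $c_i\ge1$ for all $i$.

Since $|X|=2t+1$ and $z\in X$, the number of sentinels outside $X$ equals $\sum_i(c_i-1)\ge1$. All summands are nonnegative, so some $o_i\notin X$ has $c_i\le2$. Choose $p\in X\cap T_i$ if $c_i=2$, and $p\in X\cap T_j$ otherwise. Then $p$ has negative utility, and $X\setminus\{p\}$ contains exactly one candidate of $T_i$. By~\eqref{eq:sent}, $p$ and $o_i$ satisfy~\eqref{eq:block}, a contradiction.
\end{claimproof}

By Claim~\ref{cl:slots} and $|X|=2t+1$, the set $X$ consists of the host, all sentinels, and one candidate $x_i$ from each slot. By~\eqref{eq:cand}, for every $a\in T_i$ the value $f(a,X\setminus\{x_i\})$ is the score of $a$ under $x$. So stability implies that $x$ is settled.
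\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
The first reduction is the composition of Lemmas~\ref{lem:threshold} and~\ref{lem:clique}. For the second, let each $A_i$ be a copy of $\mathbf P$. Let $W$ agree with $f$ on copies of distinct agents, and let it be $-2k\max|f|-1$ on two copies of the same agent. A local maximum uses $k$ distinct agents, since replacing a repeated agent by an unused one increases the sum. Seat these agents on the clique. A pair satisfying~\eqref{eq:block} would again give an increase, so the arrangement is stable.
\end{proof}

It remains to connect \Coord{} with Hypothesis~\ref{hyp:pls}. The number of variables must stay linear in the size of the circuit, so we give the construction in full.

\begin{lemma}\label{lem:circuit}
There is a constant $c$ such that, for every fixed $k\ge2$, \textsc{Local Opt} on circuits with $N$ nodes reduces to \Coord{} in time $O(2^{cN/k})$.
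\end{lemma}

\begin{proof}
Number the nodes topologically, with the $m$ inputs first. For an assignment $\xi\in\{0,1\}^N$ to the nodes, let $\mathrm{out}(\xi)$ and $\mathrm{val}(\xi)<2^N$ be the string and the integer shown by the two lists of output nodes. For $j>m$, let $e_j(\xi)$ be $1$ if $\xi_j$ differs from the value that gate $j$ computes from its predecessors in $\xi$, and $0$ otherwise. For two assignments $\xi^0,\xi^1$ and a bit $s$, define
\[
F=2^N\mathrm{val}(\xi^s)-\sum_{j>m}2^{3N-j}e_j(\xi^s)-\sum_{j\le m}2^{N-j}[\xi^{1-s}_j\ne\mathrm{out}(\xi^s)_j]-\sum_{j>m}2^{N-j}e_j(\xi^{1-s}).
\]

\begin{claim}\label{cl:F}
At a local maximum of $F$, the input part $x$ of $\xi^s$ satisfies $V(S(x))\le V(x)$.
\end{claim}

\begin{claimproof}
If $e_j(\xi^s)=1$, flipping $\xi^s_j$ gains $2^{3N-j}$. It loses at most $2^{3N-j}-2^{2N}$ on later gates of $\xi^s$, and at most $2^{2N}-1$ on all other terms. So $\xi^s$ is the correct computation on $x$. Likewise, if a term with index $j$ in the last two sums is nonzero, flipping $\xi^{1-s}_j$ gains $2^{N-j}$ and loses at most $2^{N-j}-1$. So $\xi^{1-s}$ is the correct computation on $S(x)$. Flipping $s$ now changes $F$ from $2^NV(x)$ to more than $2^N(V(S(x))-1)$, which proves the claim.
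\end{claimproof}

Write $\zeta$ for the vector of all $2N+1$ Boolean variables. Splitting each summand according to the value of $s$, we obtain $F(\zeta)=\sum_l\varphi_l(\zeta|_{J_l})$, with $O(N)$ terms and sets $J_l$ of between one and four variables.

We now pass to terms of two variables. For each $l$, introduce a single variable $(\alpha_l,u_l)\in\{0,1\}^{J_l}\times J_l$. Introduce one more variable $\rho$, which ranges over the $2N+1$ coordinates of $\zeta$. A superscript $\oplus\rho$ means that coordinate $\rho$ is flipped if it is present. Let $\hat\alpha_l$ be $\alpha_l$ with coordinate $u_l$ replaced by $\zeta_{u_l}$. Define
\begin{align*}
\Psi_4&=-\sum_l\sum_{v\in J_l\setminus\{u_l\}}[\alpha_l(v)\ne\zeta_v], &
\Psi_3&=\sum_l\varphi_l(\hat\alpha_l), &
\Psi_2&=-\sum_l[\alpha_l(u_l)\ne\zeta_{u_l}],\\
\Psi_1&=\sum_l\varphi_l(\alpha_l^{\oplus\rho}), &
\Psi_0&=\sum_l[u_l=\rho], &
\Psi&=\sum_{i=0}^4K^i\Psi_i ,
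\end{align*}
where $K=1+2\sum_l(4+\max|\varphi_l|)$. Any two values of one $\Psi_i$ differ by less than $K$, so $\Psi$ orders assignments lexicographically by $(\Psi_4,\dots,\Psi_0)$. After splitting according to the value of $u_l$, every term involves $(\alpha_l,u_l)$ and one other variable.

\begin{claim}\label{cl:Psi}
At a local maximum of $\Psi$, the vector $\zeta$ is a local maximum of $F$.
\end{claim}

\begin{claimproof}
If $\alpha_l\ne\zeta|_{J_l}$, then setting $\alpha_l=\zeta|_{J_l}$ either raises $\Psi_4$, or preserves $\Psi_4$ and $\Psi_3$ and raises $\Psi_2$. So $\alpha_l=\zeta|_{J_l}$ for all $l$, and $\Psi_1=F(\zeta^{\oplus\rho})$. Since $\rho$ occurs only in $\Psi_1$ and $\Psi_0$, it maximizes $F(\zeta^{\oplus\rho})$. Changing $u_l$ alone now affects only $\Psi_0$, so $u_l=\rho$ whenever $\rho\in J_l$. Therefore flipping $\zeta_\rho$ preserves $\Psi_4=0$ and changes $\Psi_3$ from $F(\zeta)$ to $F(\zeta^{\oplus\rho})$. It follows that $F(\zeta^{\oplus\rho})\le F(\zeta)$, so no flip increases $F$.
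\end{claimproof}

The function $\Psi$ has $O(N)$ variables, and its terms have $O(N)$ bits. The variable $\rho$ has $2N+1$ values, and every other variable has at most $64$. Divide the variables evenly into $k$ blocks, and let $A_i$ be the set of assignments to block $i$. Assign each term to one pair of blocks that together contain its variables, and let $W$ on a pair of blocks be the sum of the terms assigned to it. Then $\sum_{i<j}W(x_i,x_j)=\Psi$, and the instance is built in time $2^{O(N/k)}N^{O(1)}$. Every solution is a local maximum of $\Psi$, so Claims~\ref{cl:F} and~\ref{cl:Psi} complete the proof.
\end{proof}

\begin{theorem}\label{thm:param}
Assume Hypothesis~\ref{hyp:pls} or Hypothesis~\ref{hyp:cut}. Then there is $\varepsilon>0$ such that, for every sufficiently large $k$, \SSTA{} on $\mathcal K_{4k+3}$ cannot be solved in time $O(|I|^{\varepsilon k})$. In particular, \SSTA{} has no algorithm with running time $\eta(\gamma)|I|^{o(\gamma)}$ for any function $\eta$, and it is not fixed-parameter tractable in the number of non-isolated seats, even if these seats form a clique.
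\end{theorem}

\begin{proof}
Assume Hypothesis~\ref{hyp:pls}. By Lemma~\ref{lem:circuit} and Theorem~\ref{thm:equiv}, there is a constant $c'$ such that, for every fixed $k$, \textsc{Local Opt} reduces to \SSTA{} on $\mathcal K_{4k+3}$ in time $O(2^{c'N/k})$. Let $\varepsilon=\delta/c'$. For $k\ge\max\{2,1/\varepsilon\}$, an algorithm with running time $O(|I|^{\varepsilon k})$ would solve \textsc{Local Opt} in time $O(2^{\delta N})$, a contradiction.

Now assume Hypothesis~\ref{hyp:cut}. The weight of a cut is already a sum of terms in two Boolean variables each. Grouping the $N$ variables into $k$ blocks, as in the last paragraph of the proof of Lemma~\ref{lem:circuit}, gives an instance of \Coord{} with $|A_i|\le2^{\lceil N/k\rceil}$. The same calculation applies, with an additional factor that is polynomial in the input length for fixed $k$.

The remaining statements follow because the graphs in $\mathcal K_{4k+3}$ have $4k+3$ non-isolated seats and $\gamma=4k+2$.
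\end{proof}

\section{Conclusion}

We examined how far the $n^{O(\gamma)}$-time algorithm for stable arrangements under symmetric preferences can be improved. (1) Improving swaps always stop after $O(n^3)$ steps if $\gamma\le1$ or $\mathsf{mcc}\le2$. (2) For $\gamma=2$, and for one triangle with disjoint edges, all improving sequences to stability can be exponentially long, and finding a reachable stable arrangement is PSPACE-hard. (3) Under Hypothesis~\ref{hyp:pls} or Hypothesis~\ref{hyp:cut}, the exponent $O(\gamma)$ is optimal up to a constant factor.

Several cases remain open. We do not know whether a short improving sequence to a stable arrangement always exists when the seat graph consists of exactly two stars, or of one three-vertex path and disjoint edges. Also, our parameterized lower bound uses a clique, and it would be interesting to know whether \SSTA{} is fixed-parameter tractable in $\gamma$ on forests.

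\end{document}
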